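# A short analysis of the greedy algorithm for minimum-entropy set cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halperin and Karp proved that the greedy algorithm for set cover finds a cover whose entropy is within 3 bits of the minimum. Cardinal, Fiorini and Joret simplified the proof and lowered the error to the optimal value $\log_2 e$.

We give a simpler proof, again with the constant $\log_2 e$. It is one short paragraph, it uses no lemmas, and its only analytic ingredient is the derivative of $x\log x$. We also give a short derivation of the approximation scheme for the problem, and show that the proof of the greedy bound carries over to arbitrary polymatroids.

## 1. Introduction

Entropy measures how widely a population is spread among its classes. When observations leave several possible classes for each object, it is natural to look for a consistent classification that is spread as little as possible. Halperin and Karp [8] derived this rule from a maximum likelihood model and applied it to the reconstruction of haplotypes. It leads to a covering problem: assign each element of a universe to one of the given sets containing it, so that the set assigned to a random element has minimum entropy.

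The main theorem of [8], Theorem 2 there, bounds the additive error of the greedy algorithm by 3 bits. Its proof passes through majorization and three auxiliary multisets. Cardinal, Fiorini and Joret [2] reduced the bound to $\log_2 e\approx 1.443$ and showed that no polynomial time algorithm achieves a smaller constant unless P = NP.

Their analysis is the simplest earlier one that we know of, and its shortest form is [3, Lemma 3]. It rewrites the objective as a product over the elements and regroups the factors by the classes of an optimal cover. It then sorts each class by the time at which its elements are covered, shows that a class of size $n$ contributes at least $n!$, and invokes the inequality $n!\ge (n/e)^n$. The dual fitting proof in [3, Section 2] and the generalizations in [1,4] rest on the same class-by-class estimate.

In this paper we avoid that estimate. We let the greedy algorithm delete the elements of an optimal cover, and ask how much of the cover's value one step can destroy. A single bound serves for all the deletions in a step, whichever classes they come from. The product, the regrouping, the sorting and the factorial inequality all become unnecessary.

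The constant is due to [2], and the property of the greedy choice that we use is the one used there and in the classical analysis of set cover [5]. Our contribution is the accounting. Its closest relative is the argument of Compton et al. [6, Section 4.1] for a different problem, minimum-entropy coupling. They follow a lower bound on the entropy of the remaining instance from one greedy step to the next. Here no lower bound has to be designed, since we can follow the objective function itself.

We further deduce the polynomial time approximation scheme (PTAS) of [8], with a smaller running time. Finally, we apply our proof to the submodular version of the problem, for which Bonchiş and Istrate [1] obtained a bound that depends on the instance. Neither addition is needed for the main theorem.

## 2. The minimum entropy cover problem

We use the notation of [8]. Logarithms have base 2, and $0\log 0=0$, which makes $x\log x$ continuous on $[0,\infty)$. The *concentration* of non-negative numbers $n_1,\dots,n_t$ is $\sum_i n_i\log n_i$. If their sum $N$ is positive, their *entropy* is $\sum_i (n_i/N)\log(N/n_i)$, with zero terms omitted.

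Let $U$ be a set of $N\ge1$ elements, and let $\mathcal S=(S_1,\dots,S_t)$ be subsets whose union is $U$. A *cover* $f$ assigns to each $u\in U$ a member $f(u)$ of $\mathcal S$ that contains $u$. Its *classes* are the sets $f^{-1}(S_i)\subseteq S_i$. We write $CON(f)$ and $ENT(f)$ for the concentration and the entropy of the class sizes, so that

$$ENT(f)=\log N-CON(f)/N. \tag{1}$$

**Definition 1.** The minimum entropy cover problem (MIN-ENT).

*Input:* $U$ and $\mathcal S$ as above.

*Output:* A cover $f$.

*Goal:* Make $ENT(f)$ as small as possible or, equivalently, $CON(f)$ as large as possible.

## 3. The approximability of MIN-ENT

### 3.1. The greedy algorithm

In step $j$, the greedy algorithm chooses a member of $\mathcal S$ with the largest number $g_j$ of remaining elements, breaking ties arbitrarily. It assigns these elements to that set and deletes them. It stops when no elements remain. The resulting cover $f_G$ has $CON(f_G)=\sum_j g_j\log g_j$, and $\sum_j g_j=N$.

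**Theorem 1.** *For every cover $f$, we have $CON(f)\le CON(f_G)+N\log e$. Equivalently, by (1), $ENT(f_G)\le ENT(f)+\log e$.*

Since $\log e<3$, taking $f$ to be optimal gives Theorem 2 of [8].

**Proof.** As the algorithm deletes elements, the classes of $f$ shrink, and the concentration of their sizes falls from $CON(f)$ to $0$. During step $j$ no class has more than $g_j$ elements left, by the greedy choice. For $0<x\le g_j$ the derivative of $x\log x$ is $\log(ex)\le\log(eg_j)$, so each of the $g_j$ deletions in this step lowers the concentration by at most $\log(eg_j)$. Hence

$$CON(f)\le\sum_j g_j\log(eg_j)=CON(f_G)+N\log e. \qquad\square$$

Halperin and Karp also consider implicitly given set systems, in which each step is only guaranteed to cover a fraction $\alpha\in(0,1]$ of the maximum. In that case no class has more than $g_j/\alpha$ elements left during step $j$, and the same proof gives $ENT(f_G)\le ENT(f)+\log e+\log(1/\alpha)$.

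The proof also allows elements with positive real weights, with every size read as a total weight. Deleting an element of weight $w$ in step $j$ lowers the concentration by at most $w\log(eg_j)$. There is no need to duplicate elements and pass to a limit, as is done in [4, Section 4].

### 3.2. A PTAS for MIN-ENT

As in [8], we obtain a multiplicative guarantee by guessing the large classes and covering the other elements greedily. It is enough to guess an ordered list of sets. Fix $\varepsilon>0$ and let $k=\lceil e^{1/\varepsilon}\rceil$.

1. For every list of at most $k$ members of $\mathcal S$, assign each element of their union to the first listed set that contains it.
2. Complete each of these partial covers by running the greedy algorithm on the unassigned elements.
3. Return a cover of least entropy among those found.

Let $f$ be an optimal cover. Denote its non-empty classes by $B_i=f^{-1}(T_i)$, where $T_i\in\mathcal S$ and $|B_1|\ge\dots\ge|B_m|$. If $i<j$, then no element of $B_j$ lies in $T_i$. Indeed, moving such an element to $B_i$ would increase the concentration, by the strict convexity of $x\log x$. Thus, on the list $T_1,\dots,T_{\min(k,m)}$, step 1 reproduces exactly the classes $B_1,\dots,B_{\min(k,m)}$.

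Let $X$ be the number of elements that this list leaves unassigned. They lie in classes of $f$ of size at most $N/k$, and so

$$ENT(f)\ge\frac XN\log k\ge\frac{X\log e}{\varepsilon N}.$$

If $X=0$, the algorithm has found $f$. Otherwise, Theorem 1 applied to these $X$ elements shows that step 2 produces a cover of concentration at least $CON(f)-X\log e$. By (1), its entropy is at most

$$ENT(f)+\frac XN\log e\le(1+\varepsilon)\,ENT(f).$$

There are at most $(t+1)^k$ lists, and covers can be compared exactly through the integers $2^{CON}\le N^N$. This proves the following form of [8, Theorem 3].

**Theorem 2.** *For every $\varepsilon>0$, a cover of entropy at most $1+\varepsilon$ times the minimum can be found in time $(t+1)^{\lceil e^{1/\varepsilon}\rceil}(Nt)^{O(1)}$.*

## 4. An application: the submodular cover problem

Write $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$. Let $\rho$ be a real function on the subsets of $[t]$, with $\rho(\emptyset)=0$ and $N=\rho([t])>0$. Assume that $\rho$ is monotone and submodular. This means that every *gain* $\rho(W\cup\{i\})-\rho(W)$ is non-negative and does not increase when $W$ grows. A *base* of this polymatroid is a vector $x\ge0$ such that $\sum_{i\in W}x_i\le\rho(W)$ for all $W\subseteq[t]$, with equality for $W=[t]$. We seek a base of minimum entropy. MIN-ENT corresponds to $\rho(W)=|\bigcup_{i\in W}S_i|$.

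The greedy algorithm starts with $W=\emptyset$ and $y=0$. In step $j$ it adds to $W$ an index $i$ of largest gain $g_j$ and sets $y_i=g_j$. It stops when $\rho(W)=N$.

For integer-valued $\rho$, Bonchiş and Istrate [1] used the factorial argument to bound the entropy of $y$ by

$$(OPT+\log e)/\gamma+(1-1/\gamma)\log N,$$

where $OPT$ is the minimum entropy and $\gamma\ge1$ depends on the instance. They obtained the error $\log e$ for set covers, orientations and spanning trees by showing in each case that this coefficient, or a variant of it, equals 1. Our proof needs no such coefficient. We are not aware of an earlier proof of the general statement.

**Theorem 3.** *For every such $\rho$, the greedy vector $y$ is a base, and its entropy is at most $OPT+\log e$.*

**Proof.** We use a theorem of Edmonds [7]: the vertices of the polytope of bases are exactly the vectors obtained by adding the indices in some order and giving each index its gain. In particular, $y$ is a base. The concentration is convex, so it attains its maximum at a vertex $x$. After renumbering, $x_i=\rho([i])-\rho([i-1])$.

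As the algorithm enlarges $W$, follow the non-negative numbers

$$x_i(W)=\rho(W\cup[i])-\rho(W\cup[i-1]),\qquad i\in[t].$$

They start at $x_i$. Their sum is $N-\rho(W)$, so it falls by $g_j$ in step $j$, and they all end at $0$. By submodularity, none of them ever increases, and at the start of step $j$ we have

$$x_i(W)\le\rho(W\cup\{i\})-\rho(W)\le g_j.$$

The derivative of $x\log x$ is at most $\log(eg_j)$ on $(0,g_j]$, so step $j$ lowers their concentration by at most $g_j\log(eg_j)$. Summing over the steps gives

$$\sum_i x_i\log x_i\le\sum_i y_i\log y_i+N\log e.$$

As in (1), this is the stated bound on the entropy. $\square$
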